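# A martingale characterization of dimension-free convergence rates for generalized LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient descent algorithm of Kim, Kim and Kim for the generalized LASSO has error $O(1/m)$ after $m$ scans of the inputs, however many inputs there are. We study the best such rate among all randomized algorithms whose storage is polynomial in the sample size and in the logarithm of the number of inputs. For bounded inputs, known offsets and any Lipschitz or smooth convex loss, we show that this rate is governed by how much a martingale can oscillate for a given increase of the conjugate loss. Our upper and lower bounds on the number of scans agree up to a logarithmic factor and a constant factor in the accuracy. For positively homogeneous losses they determine the optimal error within a factor of 12. The upper bound comes from a filter that keeps a bounded, though extremely large, number of inputs.

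As consequences, the rate $1/m$ is optimal over the class of smooth losses, as shown by a multinomial logit model with exponentially many classes. No non-affine loss admits a dimension-free rate faster than $1/m^2$. Regression with the norm of a Banach space as the loss has rate $1/m$, uniformly over finite-dimensional subspaces, exactly when the space has the UMD property.

**Keywords:** Frank–Wolfe method, LASSO, Martingale transform, Multiclass logistic model, Streaming algorithms

## 1. Introduction

The LASSO of Tibshirani (1996) minimizes an empirical risk under an $L_1$ constraint. Kim, Kim and Kim (2004) allowed several constraints and several linear predictors, and called the result the generalized LASSO. They solved it by a version of the method of Frank and Wolfe (1956), which scans the inputs once per iteration and keeps one of them. Its error after $m$ iterations is $O(1/m)$, with a constant free of the number $p$ of inputs. The authors suggested that this speed is nearly optimal for sequential algorithms, while the accompanying report (Kim, 2006) anticipated an improvement to exponential convergence. Both remarks lead to one question: which dimension-free rates are possible at all?

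Known lower bounds of order about $1/m$ restrict the algorithm. It may add only one input per iteration (Jaggi, 2013), or it may see the problem only through an oracle (Guzmán and Nemirovski, 2015; see Karbasi and Larsen, 2024, for boosting). A scan can do much more than either.

Known faster methods are not dimension-free. Smoothing and ball acceleration pay powers of $\log p$ (Nesterov, 2005; Carmon et al., 2024). The exponential rates of Lacoste-Julien and Jaggi (2015) depend on the geometry of the design. The streaming algorithms of Assadi et al. (2019) and Çekirge et al. (2025) use a number of scans proportional to the ambient dimension, which here grows with the sample size. Unrestricted streaming lower bounds are known for enclosing balls in one scan (Agarwal and Sharathkumar, 2010) and for exact linear programming (Assadi et al., 2019).

In this paper we attach to each convex loss a sequence $\rho_q$, defined by martingales with $q$ steps. We prove that no algorithm with small storage can guarantee an error below $\rho_{2m+1}/2$ in $m$ scans. For Lipschitz or smooth losses we prove a nearly matching upper bound. The numerical constants in both bounds are absolute.

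The optimality of gradient descent then depends on the geometry of the loss. Its rate cannot be improved for a multinomial logit model with shared coefficients, at least $2^{2m+1}$ classes and a suitable $L_1$ radius. In contrast, a loss that is smooth in a norm with UMD constant $\beta$ admits the rate $\beta^2/m^2$. The latter is a statement about complexity, since the constant in our storage bound is far too large for practice.

Martingale inequalities are known to characterize regret in online learning, through martingale type (Srebro et al., 2011) and through the UMD property (Foster et al., 2017). We know of no earlier characterization of this kind for the number of scans. Our filter borrows the ramification tree of Erdős and Rado (1952) and the idea of Komlós (1967) of extracting near martingale differences from a bounded sequence. Our lower bound is a reduction from pointer chasing (Nisan and Wigderson, 1993).

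Section 2 gives the set-up. Section 3 describes the filter and Section 4 analyzes it. The lower bound is proved in Section 5, particular losses are treated in Section 6, and Section 7 concludes.

## 2. The set-up of generalized LASSO and scanning algorithms

Fix a norm $\|\cdot\|$ on $R^J$, with dual norm $\|\cdot\|_*$, and a convex loss $\psi:R^J\to R$. Here $J$ is the number of linear predictors. There are $n$ observations. An *input* is a function $z:\{1,\dots,n\}\to R^J$ with $\|z(i)\|\le1$ for all $i$. Observation $i$ also has a known *offset* $o(i)\in R^J$.

The inputs $z_1,\dots,z_p$ are divided into $d$ nonempty blocks, and $w=(w^1,\dots,w^d)$ is divided accordingly. The problem is to minimize
$$C(w)=\frac1n\sum_{i=1}^n\psi\Big(o(i)+\sum_{k=1}^pw_kz_k(i)\Big)\quad\text{subject to } \|w^l\|_1\le\lambda_l,\ l=1,\dots,d .$$
We take $\sum_l\lambda_l=1$ and absorb the total radius $\lambda$ into $\psi$. Let $\Delta C(w)$ be the excess of $C(w)$ over the constrained minimum.

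**Example 1.** *Linear and logistic regression.* Let $J=1$. Least squares has $\psi(v)=\lambda^2v^2/2$ and $o(i)=-y_i/\lambda$. Logistic regression has $\psi(v)=\log(1+e^{-\lambda v})$, with the labels $\pm1$ absorbed into the inputs.

**Example 2.** *Multinomial logit model.* Use the maximum norm, and number the $J\ge2$ classes of each observation so that the observed class comes first. Then
$$\psi(v)=\log\sum_{j=1}^Je^{\lambda v_j}-\lambda v_1 .$$
One coefficient may act on all classes. The multiclass model of Kim, Kim and Kim (2004) is the special case in which each coefficient acts on a single class.

**Example 3.** *Multiclass hinge loss.* With the same conventions, $\psi(v)=\lambda(\max_jv_j-v_1)$. The offsets specify the margins.

**Example 4.** *Multi-response regression with a norm loss.* Here $\psi(v)=\|v\|$ and $o(i)=-y_i$.

An *$m$-scan algorithm with storage $S$* knows everything except the inputs. It reads $z_1,\dots,z_p$ in this order, $m\ge1$ times, and retains at most $S$ bits between consecutive inputs. It then produces $w$ from its final state. Computation and random bits are free.

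We call $\varepsilon$ *attainable in $m$ scans* if, for every $d$ and $R$, some $m$-scan algorithm has the following two properties.

* Whenever $\max_i\|o(i)\|\le R$, it returns a feasible $w$ with $\Delta C(w)\le\varepsilon$ with probability at least $2/3$.
* Its storage is bounded by a polynomial in $n$ and $\log p$. The polynomial may depend on $\psi$, the norm, $\varepsilon$, $m$, $d$ and $R$.

The infimum $e_m$ of the attainable $\varepsilon$ is the optimal dimension-free rate.

We call $\psi$ *$M$-smooth* if $\|\nabla\psi(v)-\nabla\psi(v')\|_*\le M\|v-v'\|$. For such a loss, the Frank–Wolfe method applied to finely rounded inputs gives (Jaggi, 2013, Theorem 1)
$$e_m\le \frac{8M}{m+2}.\tag{1}$$
For $d=1$ this method is the algorithm of Kim, Kim and Kim.

Let $\psi^*(u)=\sup_v\{u\cdot v-\psi(v)\}$. A *martingale of length $q$* will mean a martingale $U=(U_0,\dots,U_q)$ on a finite probability space, with values in the domain of $\psi^*$. The starting point may be random. Its *oscillation* and *energy* are
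$$\operatorname{osc}(U)=E\Big\|\sum_{k=1}^q(-1)^k(U_k-U_{k-1})\Big\|_*,\qquad \operatorname{en}(U)=E\psi^*(U_q)-E\psi^*(U_0).$$
Define
$$\rho_q=\sup_U\Big\{\frac{\operatorname{osc}(U)}{4q}-\operatorname{en}(U)\Big\},\qquad Q(x)=\min\{q\ge1:\rho_q\le x\},\tag{2}$$
where the supremum is over martingales of length $q$ and $\min\emptyset=\infty$.

**Remark.** We use the following elementary facts.

* $E\psi^*(U_k)$ is nondecreasing in $k$, by Jensen's inequality.
* Cutting a martingale into two halves shows that $\rho_{2q}\le\rho_q$.
* The supremum in (2) may be restricted to martingales in the relative interior of the domain of $\psi^*$, where subgradients exist. To see this, move $U$ slightly towards a relative interior point and use the continuity of a closed convex function along segments in its domain.
* If $\psi$ is positively homogeneous, then $\psi^*$ vanishes on its domain and all energies are zero.

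## 3. A filtering algorithm for generalized LASSO

The algorithm selects a set of inputs in $m$ scans and then solves the problem on that set. It has a precision parameter $\eta>0$ and a depth parameter $D$. The selection does not otherwise depend on the loss.

We first round all input values to a finite $\eta$-net of the unit ball, and all offsets to a finite $\eta$-net of the ball of radius $R$. Let $\Lambda$ be a Lipschitz constant of $\psi$ on the ball of radius $R+2$. Rounding changes $C$ by at most $2\Lambda\eta$ on the feasible set, so it adds at most $4\Lambda\eta$ to the final error. In this section and the next, the data are the rounded data.

Give $\{1,\dots,n\}$ the uniform distribution. For a partition $\mathcal G$ of the observations, $E[z\mid\mathcal G]$ replaces $z$ by its mean on each cell.

> 1. Let $\mathcal P_0$ be the partition of the observations by the value of the offset.
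> 2. For $r=1,\dots,m$:
>    * (a) For each block, start a new tree whose root carries the partition $\mathcal P_{r-1}$.
>    * (b) Scan the inputs. Send each input $z$ from the root of its block's tree down to depth $D$, as follows. Suppose the current node carries $\mathcal G$. If a child stores an input $z'$ with $\max_i\|E[z-z'\mid\mathcal G](i)\|\le\eta$, move to the first such child. Otherwise create a child that stores $z$ and carries the refinement of $\mathcal G$ by the values of $z$, and move to it.
>    * (c) Let $\mathcal P_r$ be the common refinement of all partitions in these trees.
> 3. Return a minimizer $\hat w$ of $C$ over the feasible $w$ supported on the stored inputs.

Figure 1: Filtering algorithm for generalized LASSO

Consider a node carrying $\mathcal G$. The conditional means of the inputs stored at its children are $\eta$-separated points in the unit ball of a space of dimension $J|\mathcal G|$. The node therefore has at most $(1+2/\eta)^{J|\mathcal G|}$ children. Each refinement multiplies the number of cells by at most the size of the net.

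By induction on the depth and on $r$, the number of nodes has a bound that does not depend on $n$ or $p$. All partitions can be recomputed from the stored inputs. Hence the storage is $O(n+\log p)$ bits, although the constant grows like a tower of exponentials in $m$.

## 4. Convergence analysis

We will assume that, for some $\Gamma<\infty$,
$$\|u-u'\|_*\le\Gamma\quad\text{whenever } u\in\partial\psi(v),\ u'\in\partial\psi(v'),\ \|v-v'\|\le2 .\tag{3}$$
This holds with $\Gamma=2L$ for an $L$-Lipschitz loss, and with $\Gamma=2M$ for an $M$-smooth loss.

**Theorem 1** *With $\eta$ small enough and $D$ large enough, the algorithm of Figure 1 gives the following bounds.*

*(a) If $\psi$ is positively homogeneous, every $\varepsilon>4\rho_{2m}$ is attainable in $m$ scans.*

*(b) If (3) holds and $0<\varepsilon\le\Gamma$, then $\varepsilon$ is attainable in $m$ scans whenever*
$$m\ \ge\ 7\sum_{j=0}^{\lfloor\log_2(6\Gamma/\varepsilon)\rfloor}Q\big(2^j\varepsilon/48\big).$$

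The proof rests on two lemmas. For functions on the observations write $\langle u,z\rangle=n^{-1}\sum_iu(i)\cdot z(i)$, and put
$$\tau=\Lambda\eta+\Lambda\sqrt{J/D}.$$

**Lemma 2** *Fix an input $z$ and a scan $r$. Let $\mathcal P_{r-1}=\mathcal G_0,\mathcal G_1,\dots,\mathcal G_D$ be the partitions along the path of $z$, and let $z^{(1)},\dots,z^{(D)}$ be the inputs stored on it. If $\max_i\|u(i)\|_*\le\Lambda$, then*
$$\Big|\frac1D\sum_{j=0}^{D-1}\big\langle E[u\mid\mathcal G_j],z\big\rangle\Big|\le\max_j|\langle u,z^{(j)}\rangle|+\tau .$$

**Proof.** Write $u_j=E[u\mid\mathcal G_j]$. Since $z^{(j)}$ is constant on the cells of $\mathcal G_j$,
$$\langle u,z^{(j)}\rangle=\langle u_j,z^{(j)}\rangle=\langle u_{j-1},z\rangle+\langle u_{j-1},z^{(j)}-z\rangle+\langle u_j-u_{j-1},z^{(j)}\rangle .$$
By step 2(b), the middle term is at most $\Lambda\eta$ in absolute value.

By John's theorem there is a Euclidean norm with $|x|\le\|x\|_*\le\sqrt J|x|$. The differences $u_j-u_{j-1}$ are orthogonal for this norm, so
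$$\sum_{j=1}^DE\|u_j-u_{j-1}\|_*\le\sqrt{JD}\,\big(E|u|^2\big)^{1/2}\le\Lambda\sqrt{JD}.$$
Averaging the first display over $j$ proves the lemma. ■

**Lemma 3** *There are numbers $G_0\ge G_1\ge\dots\ge G_m\ge0$ such that, for $0\le s<t\le m$,*
$$\Delta C(\hat w)+G_t\le4\big(\rho_{2(t-s)}+G_s-G_t\big)+\tau.\tag{4}$$
*They all vanish if $\psi$ is positively homogeneous, and $G_0\le\Gamma$ under (3).*

**Proof.** Let $\hat F=\sum_k\hat w_kz_k$. By optimality of $\hat w$, there are subgradients $u(i)\in\partial\psi(o(i)+\hat F(i))$ such that $\hat F$ minimizes $\langle u,\cdot\rangle$ over the feasible combinations of stored inputs. Note that $\|u(i)\|_*\le\Lambda$.

Let $b_l$ be the maximum of $|\langle u,z\rangle|$ over the stored inputs of block $l$, and let $b=\sum_l\lambda_lb_l$. Then $\langle u,\hat F\rangle=-b$, and so
$$C(\hat w)=\langle u,o\rangle-E\psi^*(u)-b .$$

Put
$$U_r=E[u\mid\mathcal P_r],\qquad G_r=E\psi^*(u)-E\psi^*(U_r).$$
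The $G_r$ are nonnegative and nonincreasing by Jensen's inequality, and they vanish in the homogeneous case. Since $o$ is constant on the cells of $\mathcal P_0$, we have $\langle U_r,o\rangle=\langle u,o\rangle$. Since $o(i)+\hat F(i)\in\partial\psi^*(u(i))$,
$$G_0\le\langle u-U_0,o+\hat F\rangle=\langle u-U_0,\hat F\rangle .$$
Within a cell of $\mathcal P_0$ the points $o(i)+\hat F(i)$ differ by at most 2. Thus (3) gives $G_0\le\Gamma$.

Let $w^*$ solve the full problem, and let $F^*=\sum_kw^*_kz_k$. Fenchel's inequality gives $C(w^*)\ge\langle U_r,o+F^*\rangle-E\psi^*(U_r)$, that is,
$$\langle U_r,F^*\rangle\le-b-\Delta C(\hat w)-G_r,\qquad r=0,\dots,m.\tag{5}$$

We can write $F^*$ as the mean of a random signed input $Z=\pm z_k$ that comes from block $l$ with probability $\lambda_l$. For each scan $r$, choose $j$ uniformly from $\{0,\dots,D-1\}$ and set $V_r=E[u\mid\mathcal G_j]$, where $\mathcal G_j$ lies on the path of $z_k$ in that scan. Let $\mathbf E$ denote the average over these choices.

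Lemma 2 gives $\mathbf E\langle V_r,Z\rangle\ge-b-\tau$. Combining this with (5) at $r-1$ and $r$, we get, for $s<r\le t$,
$$\mathbf E\langle 2V_r-U_{r-1}-U_r,Z\rangle\ge2\big(\Delta C(\hat w)+G_t-\tau\big).\tag{6}$$

Now fix the random choices. The partition defining $V_r$ refines $\mathcal P_{r-1}$ and is refined by $\mathcal P_r$. Hence
$$U_s,\ V_{s+1},\ U_{s+1},\ \dots,\ V_t,\ U_t$$
is a martingale on $\{1,\dots,n\}$, of length $2(t-s)$ and energy $G_s-G_t$. Its alternating sum of differences is $-\sum_r(2V_r-U_{r-1}-U_r)$. As $\|Z(i)\|\le1$, definition (2) yields
$$\sum_{r=s+1}^t\langle2V_r-U_{r-1}-U_r,Z\rangle\le8(t-s)\big(\rho_{2(t-s)}+G_s-G_t\big).$$
Apply $\mathbf E$, use (6), and divide by $2(t-s)$ to obtain (4). ■

**Proof of Theorem 1.** For (a), take $s=0$ and $t=m$ in (4). Both $\tau$ and the rounding error can be made arbitrarily small.

For (b), choose $\eta$ and $D$ so that $\tau+4\Lambda\eta\le\varepsilon/6$. Let $g_i=(9/10)^i\Gamma$, and let $I\ge1$ be the first index with $g_I\le\varepsilon/6$. Set
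$$t_0=0,\qquad t_{i+1}=t_i+Q(g_i/8).$$
Each interval $(2^j\varepsilon/6,\,2^{j+1}\varepsilon/6]$ contains at most seven of the $g_i$, and $Q$ is nonincreasing. Hence $t_I\le m$.

Let $\delta=\Delta C(\hat w)-\tau$. We may assume $\delta\ge0$. From (4) and $\rho_{2q}\le\rho_q$,
$$G_{t_{i+1}}\le\frac45\Big(G_{t_i}+\frac{g_i}8\Big)-\frac\delta5 .$$
Starting from $G_0\le g_0$, induction gives $G_{t_i}\le g_i-\delta/5$ for $1\le i\le I$. Since $G_{t_I}\ge0$, we get $\delta\le5g_I\le5\varepsilon/6$. Adding $\tau$ and the rounding error gives a total of at most $\varepsilon$. ■

**Remark.** The number of scans in Theorem 1 is also free of the number $d$ of constraints.

## 5. A lower bound for all scanning algorithms

The analysis above extracts a martingale from any problem on which the filter is slow. We now reverse the construction and build a hard problem from any martingale.

**Theorem 4** *Let $\psi$ be any convex loss and let $0<\varepsilon<\rho_{2m+1}/2$. For arbitrarily large $p$ there is a family of problems with $d=1$, bounded offsets and $n=O(\log p)$ with the following property. Every $m$-scan algorithm that reaches error $\varepsilon$ with probability at least $2/3$ on each problem of the family uses $\Omega(p^{1/(m+1)})$ bits. The implied constants and the offset bound depend only on $\psi$, the norm, $\varepsilon$ and $m$. In particular,*
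$$e_m\ge\rho_{2m+1}/2 .$$

We use one result from communication complexity. Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$, where $[N]=\{1,\dots,N\}$ and $N$ is even. Set $\sigma_0=1$. Let $\sigma_k=f_A(\sigma_{k-1})$ for odd $k$ and $\sigma_k=f_B(\sigma_{k-1})$ for even $k$.

*Pointer chasing bound* (Mao et al., 2024, Theorem 1.2 and Corollary 1.3, sharpening Nisan and Wigderson, 1993, and Yehudayoff, 2020). A public-coin protocol with $k-1$ messages, the first sent by Alice, that announces the parity of $\sigma_k$ with error probability at most $1/3$ must communicate $\Omega(N/k)$ bits.

The first lemma makes the oscillation of a martingale exactly periodic.

**Lemma 5** *Let $U$ be a martingale of length $q$, and put $\gamma=\operatorname{osc}(U)/(2q)$. There are a martingale $V$ of length $q$, a function $a$ of $(V_0,\dots,V_q)$ with $\|a\|\le1$, and a number $c$ such that*
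$$E(a\cdot V_k)=c+\gamma\,\mathbf 1\{k\text{ odd}\},\qquad k=0,\dots,q.$$
*Moreover, $V$ takes only values taken by $U$, and $\operatorname{en}(V)\le\operatorname{en}(U)$.*

**Proof.** Let $T=\sum_j(-1)^j(U_j-U_{j-1})$. Choose $a_0$, a function of $T$, with $\|a_0\|\le1$ and $a_0\cdot T=\|T\|_*$. Extend $U$ by $U_j=U_0$ for $j<0$ and $U_j=U_q$ for $j>q$.

Let $s$ be uniform on $\{1-q,\dots,q\}$ and independent of $U$. Define
$$V_k=U_{k+s},\qquad a=E\big[(-1)^{s+1}a_0\mid V_0,\dots,V_q\big].$$
Then $V$ is a martingale, and $\operatorname{en}(V)\le\operatorname{en}(U)$ because $E\psi^*(U_j)$ is nondecreasing. For $1\le k\le q$, the index $k+s$ takes each of the values $1,\dots,q$ with probability $1/(2q)$. Therefore
$$E\,a\cdot(V_k-V_{k-1})=\frac1{2q}\sum_{j=1}^q(-1)^{j-k+1}E\,a_0\cdot(U_j-U_{j-1})=(-1)^{k+1}\gamma .$$
Take $c=E(a\cdot V_0)$. ■

The second lemma places many copies of $V$ on a small sample. For $\pi,\sigma\in[N]^q$, let $\ell(\pi,\sigma)$ be the length of their longest common prefix.

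**Lemma 6** *Let $V,a,c,\gamma$ be as in Lemma 5, with $V$ in the relative interior of the domain of $\psi^*$, and let $\xi>0$. For some $n_1=O(\log N)$ there are functions $o$, $a_\pi$ and $v_\pi$ $(\pi\in[N]^q)$ on $\{1,\dots,n_1\}$ such that, for all $\pi$ and $\sigma$,*
$$\Big|\frac1{n_1}\sum_ia_\pi(i)\cdot v_\sigma(i)-c-\gamma\,\mathbf 1\{\ell(\pi,\sigma)\text{ odd}\}\Big|\le\xi,\tag{7}$$
$$\frac1{n_1}\sum_i\big[v_\sigma(i)\cdot o(i)-\psi^*(v_\sigma(i))-\psi(o(i))\big]\ge-\operatorname{en}(V)-\xi.\tag{8}$$
*Here $\|a_\pi(i)\|\le1$, and $o$ takes values in a finite set that does not depend on $N$.*

**Proof.** Represent $V_k$ as a function of independent uniform variables $\omega_0,\dots,\omega_k$. For each $i$, attach an independent uniform variable to every node of the $N$-ary tree of depth $q$. The variables along the path from the root to the leaf $\pi$ determine copies $a_\pi(i)$ of $a$ and $v_\pi(i)$ of $V_q$.

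The root variable alone determines the copy of $V_0$. Fix a subgradient of $\psi^*$ at each possible value of $V_0$, and let $o(i)$ be the subgradient at this copy.

Given the variables on the path to $\pi$, the conditional mean of $v_\sigma(i)$ is the copy of $V_{\ell(\pi,\sigma)}$ on that path. So the summands in (7) have mean $E(a\cdot V_{\ell(\pi,\sigma)})$. Also $\psi(o)=V_0\cdot o-\psi^*(V_0)$, so the summands in (8) have mean $-\operatorname{en}(V)$.

In each sum the terms are independent and bounded independently of $N$. Hoeffding's inequality and a union bound over at most $2N^{2q}$ sums show that all the inequalities hold with positive probability for some $n_1=O(\log N)$. ■

**Proof of Theorem 4.** Put $q=2m+1$. Choose $U$ in the relative interior with $\operatorname{osc}(U)/(4q)-\operatorname{en}(U)>2\varepsilon$, and apply Lemma 5. Then $\gamma>0$, and we can choose $\xi>0$ with
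$$\tfrac12\big(\gamma/2-\operatorname{en}(V)\big)\ge\varepsilon+4\xi.\tag{9}$$
Fix the functions of Lemma 6. They do not depend on $f_A$ or $f_B$.

*The problem.* Let $u^\circ$ be a value of one of $V_0,\dots,V_q$ with the largest dual norm, and call this norm $B$. Then $|c|\le B$ and $|c+\gamma|\le B$, so $B>0$. Choose $o^\circ\in\partial\psi^*(u^\circ)$, and choose $h$ with $\|h\|=1/B$ and $u^\circ\cdot h=1$.

There are $n=2n_1$ observations. The first half have the offsets $o(i)$ of Lemma 6. The second half all have the offset $o^\circ+\gamma h/2$. With the convention $\pi_0=1$, the inputs are as follows.

* Alice has one input for each $\pi\in[N]^q$ with $\pi_k=f_A(\pi_{k-1})$ for all odd $k$. It equals $a_\pi$ on the first half and $-(c+\gamma)h$ on the second half.
* Bob has one input for each $\pi\in[N]^q$ with $\pi_k=f_B(\pi_{k-1})$ for all even $k\ge2$. If $f_B(\pi_q)$ is odd, it equals $-a_\pi$ on the first half and $ch$ on the second half. Otherwise it is zero.

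Alice's inputs come first. All input values have norm at most 1, and $p=N^m+N^{m+1}$. Let $\sigma=(\sigma_1,\dots,\sigma_q)$ be the true pointer path, and put
$$C_0=\frac1{2n_1}\sum_{i\le n_1}\psi(o(i))+\frac12\psi(o^\circ).$$

*The case of odd $\sigma_{q+1}$.* Put weight $1/2$ on each player's input indexed by $\sigma$. The combination is zero on the first half and $-\gamma h/2$ on the second half. Hence $\min C\le C_0$.

*The case of even $\sigma_{q+1}$.* Let $u$ equal $v_\sigma$ on the first half and $u^\circ$ on the second half.

A path $\pi$ of Alice either equals $\sigma$ or first leaves it at an even step. Since $q$ is odd, $\ell(\pi,\sigma)$ is odd in both cases. A path of Bob with a nonzero input differs from $\sigma$ and first leaves it at an odd step, so $\ell(\pi,\sigma)$ is even. By (7), every input therefore satisfies $|\langle u,z_k\rangle|\le\xi/2$.

Fenchel's inequality, (8) and (9) now give, for every feasible $w$,
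$$C(w)\ge\frac1n\sum_{i=1}^n\big[u(i)\cdot o(i)-\psi^*(u(i))\big]-\frac\xi2\ge C_0+\frac12\Big(\frac\gamma2-\operatorname{en}(V)\Big)-\xi\ge C_0+\varepsilon+3\xi .$$

*The protocol.* The players simulate an $m$-scan algorithm with storage $S$ by exchanging its state in $2m$ messages. In the last of these, Bob also sends his part of $\sum_kw_kz_k$, rounded finely enough for Alice to compute $C(w)$ within $\xi$. This takes $O(n)$ bits.

Alice announces "odd" if $w$ is feasible and her computed value is at most $C_0+\varepsilon+\xi$, and "even" otherwise. She is correct whenever the algorithm succeeds.

The protocol has $2m+1=q$ messages and finds the parity of $\sigma_{q+1}$. The pointer chasing bound gives
$$2mS+O(\log N)=\Omega(N/m).$$
For fixed $m$ and $N\to\infty$, this means $S=\Omega(N)=\Omega(p^{1/(m+1)})$. Since $n=O(\log p)$, it exceeds every polynomial in $n$ and $\log p$. ■

**Remark.** Let $m(\varepsilon)$ be the least number of scans in which $\varepsilon$ is attainable. Under (3) and for $\varepsilon\le\Gamma$, Theorems 1 and 4 give
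$$\frac{Q(2\varepsilon)-1}2\le m(\varepsilon)\le7\Big(1+\log_2\frac{6\Gamma}\varepsilon\Big)Q(\varepsilon/48).$$
For a positively homogeneous loss, appending a zero step shows that $\rho_{2m}\le\frac32\rho_{2m+1}$. In that case
$$\tfrac12\rho_{2m+1}\le e_m\le6\rho_{2m+1}.\tag{10}$$

## 6. Convergence rates for particular losses

Below, $K$ denotes an absolute constant that may change from line to line. The symbol $\asymp$ means equality up to absolute constant factors.

### 6.1 Smooth losses

Let $\beta$ be the UMD constant of the dual norm. This is the least number such that
$$E\Big\|\sum_k\pm(U_k-U_{k-1})\Big\|_*^2\le\beta^2E\|U_q-U_0\|_*^2$$
for all finite martingales in $R^J$ and all choices of signs. It equals 1 for a Euclidean norm, and it is bounded independently of $J$ for each $\ell_s$ norm with $1<s<\infty$. A Banach space is called UMD if the corresponding constant of its norm is finite (Pisier, 2016, Chapter 5).

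**Corollary 7** *(a) If $\psi$ is $M$-smooth, then $e_m\le KM\min\{1/m,\ \beta^2/m^2\}$.*

*(b) If $\psi$ is convex and not affine, there is $c_\psi>0$ such that $e_m\ge c_\psi/m^2$ for all $m$.*

**Proof.** We first show that, for an $M$-smooth loss and $A\ge M$,
$$\rho_q\le A/q^2\ \text{ for all } q\quad\Longrightarrow\quad e_m\le KA/m^2 .\tag{11}$$
Here $Q(x)\le1+\sqrt{A/x}$. With $\Gamma=2M$ and $\varepsilon\le2M$, the number of scans required by Theorem 1(b) is therefore at most $K\sqrt{A/\varepsilon}$. Take $\varepsilon=K^2A/m^2$. If this exceeds $2M$, use (1) instead.

(a) The conjugate of an $M$-smooth function is $1/M$-strongly convex. Hence $E\|U_q-U_0\|_*^2\le2M\operatorname{en}(U)$, and so $\operatorname{osc}(U)\le\beta\sqrt{2M\operatorname{en}(U)}$. Maximizing over the energy gives $\rho_q\le\beta^2M/(32q^2)$. Apply (11) and (1).

(b) The domain of $\psi^*$ contains a nondegenerate segment. A convex function of one variable is twice differentiable almost everywhere. Hence there are $u_0,u_1$ with $\|u_1\|_*=1$, and numbers $\alpha$, $A>0$ and $s_0>0$, such that
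$$\psi^*(u_0+su_1)\le\psi^*(u_0)+\alpha s+As^2\qquad(|s|\le s_0).$$
Let $W$ be a simple random walk started at 0, and put $U_k=u_0+\theta q^{-3/2}W_ku_1$ with $0<\theta\le s_0$. Khintchine's inequality gives $\operatorname{osc}(U)\ge\theta/(\sqrt2q)$, while $\operatorname{en}(U)\le A\theta^2/q^2$. A small fixed $\theta$ makes $q^2\rho_q$ bounded away from zero. Apply Theorem 4. ■

Part (b) rules out dimension-free exponential convergence for every non-affine loss. Part (a) shows that a loss for which $1/m$ is optimal must have a far from Euclidean geometry.

### 6.2 Multiclass losses

In Examples 2 and 3, the domain of $\psi^*$ consists of the points $\lambda(P-(1,0,\dots,0))$, where $P$ is a probability vector. The conjugate equals $\sum_jP_j\log P_j$ for the logit loss and 0 for the hinge loss. The dual norm is $\ell_1$.

**Lemma 8** *Let $P=(P_0,\dots,P_q)$ be a finite martingale of probability vectors in $R^J$, and put*
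$$H=E\sum_jP_{qj}\log P_{qj}-E\sum_jP_{0j}\log P_{0j}.$$
*Then $H\le\log J$ and, in the $\ell_1$ norm, $\operatorname{osc}(P)\le K\sqrt{H(1+\log J)}$. For $h=\min\{q,\lfloor\log_2J\rfloor\}$ there is such a martingale with $\operatorname{osc}(P)\ge h/2$ and $H=h\log2$.*

**Proof.** Entropy lies in $[0,\log J]$, so $H\le\log J$. Put
$$\bar P_j=\max_kP_{kj},\qquad Y_j=\sum_k\big(\sqrt{P_{kj}}-\sqrt{P_{k-1,j}}\big)^2 .$$
Then $\sum_k(P_{kj}-P_{k-1,j})^2\le4\bar P_jY_j$.

The inequality of Davis (1970) states that $E|\sum_kx_k|\le KE(\sum_kx_k^2)^{1/2}$ for real martingale differences $x_k$. Applying it in each coordinate and using the Cauchy–Schwarz inequality, we get
$$\operatorname{osc}(P)\le K\Big(\sum_jE\bar P_j\Big)^{1/2}\Big(\sum_jEY_j\Big)^{1/2}.$$

The squared Hellinger distance is at most the Kullback–Leibler divergence, so
$$\sum_jEY_j\le\sum_kE\,\mathrm{KL}(P_k\|P_{k-1})=H .$$
With $\mu_j=EP_{0j}$, Doob's inequality gives $\Pr(\bar P_j\ge x)\le\mu_j/x$. Integrating over $[0,1]$ gives $E\bar P_j\le\mu_j(1+\log(1/\mu_j))$, and these bounds sum to at most $1+\log J$.

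For the last claim we use the classical example showing that $L_1$ is not UMD. Draw a class uniformly from $\{0,1\}^h$, and let $P_k$ be its conditional law given the first $\min(k,h)$ bits. Then $H=h\log2$.

For $0\le i<h$, there are $2^{h-i-1}$ classes whose common prefix with the drawn class has length exactly $i$. At each of them the alternating sum of differences equals
$$2^{-h}\Big(\sum_{k=1}^i(-1)^k2^{k-1}+(-1)^i2^i\Big),$$
which has absolute value at least $2^{i-h}$. Each $i$ thus contributes at least $1/2$ to the $\ell_1$ norm. ■

**Corollary 9** *(a) The multinomial logit loss of Example 2 is $M$-smooth with $M=\lambda^2$, and*
$$\sup_{\lambda>0}\frac{e_m}{M}\asymp\min\Big\{\frac1m,\frac{\log J}{m^2}\Big\}.$$
*In particular, if $J\ge2^{2m+1}$ and $\lambda=16(2m+1)$, then*
$$\frac M{512(2m+1)}\le e_m\le\frac{8M}{m+2}.$$

*(b) For the multiclass hinge loss of Example 3, $e_m\asymp\lambda\min\{1,(\log J)/m\}$.*

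**Proof.** (a) The second derivative of $\psi$ in a direction $v$ is $\lambda^2$ times a variance of the coordinates of $v$. It is therefore at most $\lambda^2\|v\|^2$. Lemma 8 gives
$$\rho_q\le\sup_{H\ge0}\Big\{\frac{K\lambda\sqrt{H\log J}}q-H\Big\}\le \frac{K\lambda^2\log J}{q^2}.$$
The upper bounds follow from (11) and (1).

For the lower bounds take $q=2m+1$ and $\lambda=16q$. The example in Lemma 8 gives $\rho_q\ge\lambda h/(8q)-h\log2\ge h$. By Theorem 4, $e_m\ge h/2=Mh/(512q^2)$.

(b) All energies vanish. Lemma 8 and the trivial bound $\operatorname{osc}(P)\le2q$ give $\rho_q\asymp\lambda\min\{1,(\log J)/q\}$. Apply (10). ■

**Remark.** By part (a), no scanning algorithm with small storage improves (1) by more than a constant factor over the class of $M$-smooth losses. In this sense the optimality suggested by Kim, Kim and Kim holds. The hard problems need coefficients that act on many classes. If each coefficient acts on one class, the inputs are bounded in the Euclidean norm, and Corollary 7(a) gives $O(\lambda^2/m^2)$.

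### 6.3 Norm losses

**Corollary 10** *Let $X$ be a real Banach space. For a finite-dimensional subspace $Y\subset X$, let $e_m(Y)$ be the optimal rate in Example 4 with the norm of $Y$. Then $\sup_{m,Y}m\,e_m(Y)<\infty$ if and only if $X$ is UMD.*

**Proof.** By (10), $m\,e_m(Y)$ is, up to absolute constants, the supremum of the oscillation over martingales of length $2m+1$ in the unit ball of $Y^*$.

Such a martingale lifts to the unit ball of $X^*$: extend its last term by the Hahn–Banach theorem and take conditional expectations. Lifting does not decrease the oscillation. Conversely, a finite martingale in the unit ball of $X^*$ restricts to one in the unit ball of $Y^*$. For a suitable $Y$ its oscillation is almost unchanged, because the alternating sum takes finitely many values.

The supremum in the statement is therefore finite exactly when the oscillation is bounded over all finite martingales in the unit ball of $X^*$. Inserting zero steps turns any fixed sequence of signs into an alternating one.

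We finish with two standard facts (Burkholder, 1981; Pisier, 2016, Chapter 5). First, a space is UMD exactly when $E\|\sum_k\pm(U_k-U_{k-1})\|$ is bounded over all signs and all finite martingales in its unit ball. Second, $X$ is UMD exactly when $X^*$ is. ■

## 7. Conclusions

For Lipschitz or smooth convex losses, the dimension-free number of scans needed for the generalized LASSO is determined by the martingale quantity $\rho_q$, up to a logarithmic factor and a constant factor in the accuracy. The rate $1/m$ of gradient descent is optimal over all smooth losses. It improves to $1/m^2$ when the UMD constant is bounded, and no non-affine loss allows a faster rate than that.

Three questions remain. The first is whether the rates of Theorem 1 can be attained for general losses with storage polynomial in $m$, $J$ and $1/\varepsilon$. The second is whether the sum over scales in Theorem 1(b) is ever necessary. The third is whether a random order of the inputs helps, since our lower bound uses an unfavorable one.
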